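# MULTIVARIATE LOCAL POLYNOMIAL REGRESSION UNDER STRONG MIXING: A SHORT PROOF OF THE UNIFORM ALMOST SURE RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masry (1996) obtained almost sure rates, uniform over compact sets, for local polynomial estimates of a multivariate regression function and its derivatives from a stationary, strongly mixing time series. We give a short proof of his theorem. It uses no coupling and no truncated version of the estimator, and the only result on mixing that it quotes is Davydov's covariance inequality. The assumptions are somewhat weaker than the original ones: a moment of order greater than two, bounded conditional densities, a smooth regression function, a design density locally bounded away from zero, a nonnegative Lipschitz kernel with compact support, and a growth and summability condition on the bandwidth and the mixing coefficient.

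**Keywords.** Local polynomial regression; strong mixing; uniform almost sure convergence; exponential martingale.

## 1. INTRODUCTION

Consider a stationary sequence $\{Y_i,X_i\}_{i=-\infty}^{\infty}$ of pairs of real random variables and a measurable function $\psi$ such that $\psi(Y_1)$ is integrable. Fix $d\ge1$, write $\mathbf X_i=(X_{i+1},\dots,X_{i+d})$, and put

$$m(x)=E\{\psi(Y_d)\mid \mathbf X_0=x\},\qquad x\in R^d. \tag{1.1}$$

Local polynomial fitting, which goes back to Stone (1977), estimates $m$ and its partial derivatives together. Stone (1982) found the optimal uniform rates for independent data. Masry (1996, Theorem 6) showed that the same rates hold almost surely for a large class of strongly mixing processes.

Masry analyses three kinds of random sums in turn: the design moments, a Taylor remainder and the truncated residuals. Each needs a variance bound, obtained by dividing the lags into three ranges. Each also needs a tail bound, obtained from the coupling theorem of Bradley (1983).

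The shortest route known to us is that of Hansen (2008), who treats local constant and local linear fits under polynomial mixing rates. He works with a single generic kernel average, as we shall. He truncates the responses, estimates the truncation error, bounds the variance by dividing the lags into ranges, and then quotes the exponential inequality of Liebscher (1996). That inequality rests in turn on a coupling argument of Rio (1995). The scheme was adapted by Kristensen (2009) and remains in use (Matsuoka and Torrent, 2026).

Our aim is to prove Masry's theorem in full with less. There are three simplifications.

1. *No coupling.* The exponential of each block sum is divided by its conditional mean, and products of these ratios have expectation one. The definition of strong mixing shows directly that the conditional means are nearly constant. Markov's inequality then gives the tail bound.
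2. *No truncated responses.* We cap the exponential and leave the data unchanged. Since $e^{\min(u,1)}\le1+u+u^2$ for every real $u$, only the mean and variance of the original sums enter. There is no truncation error to estimate.
3. *No cut-off between moderate and large lags.* The geometric mean of two immediate covariance bounds is already summable and of the right order.

The devices themselves have precedents. Normalization by conditional expectations is classical; see Freedman (1975) and Jakubowski (1986). One-sided cut-offs go back to Fuk and Nagaev (1971), and Catoni (2012) uses transforms whose exponential is dominated by a quadratic. The closest uses of martingales in place of coupling that we know of are by Jiang (2009) and by Dedecker and Merlevède (2016), who also control conditional means in $L_1$. Jiang's bound is of Hoeffding type and that of Dedecker and Merlevède is polynomial, whereas kernel averages call for an exponential bound that involves the variance. The alternating blocks, the covering argument and the almost sure bound on the largest response are standard, and all appear in Masry (1996).

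The estimator is defined as follows. We use the usual notation $|\mathbf j|$, $\mathbf j!$, $u^{\mathbf j}$ and $D^{\mathbf j}$ for a multi-index $\mathbf j=(j_1,\dots,j_d)$. Given an order $p\ge0$, a kernel $K\ge0$ on $R^d$ and a bandwidth $h=h_n$, let the coefficients $\hat b_{\mathbf j}(x)$ minimize

$$\sum_{i=0}^{n-d}\Big\{\psi(Y_{i+d})-\sum_{|\mathbf j|\le p}b_{\mathbf j}(\mathbf X_i-x)^{\mathbf j}\Big\}^2K\Big(\frac{\mathbf X_i-x}{h}\Big). \tag{1.2}$$

The estimate of $D^{\mathbf j}m(x)$ is $\widehat{D^{\mathbf j}m}(x)=\mathbf j!\,\hat b_{\mathbf j}(x)$.

Section 2 expresses the error through centered kernel averages and a deterministic bias. Section 3 bounds such averages and contains all the probability in the paper. Section 4 deduces the rates and checks that Masry's hypotheses imply ours.

## 2. DECOMPOSITION OF THE ERROR

Let $U(u)$ be the column vector of the monomials $u^{\mathbf j}$, $|\mathbf j|\le p$, in any fixed order. Let $\hat\beta_n(x)$ and $\beta(x)$ have entries $h^{|\mathbf j|}\hat b_{\mathbf j}(x)$ and $h^{|\mathbf j|}D^{\mathbf j}m(x)/\mathbf j!$ in the same order. With $n'=n-d+1$ and $u_i=(\mathbf X_i-x)/h$, set

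$$S_n(x)=\frac1{n'h^d}\sum_{i=0}^{n-d}U(u_i)U(u_i)^{\mathrm T}K(u_i),\qquad 
\tau_n(x)=\frac1{n'h^d}\sum_{i=0}^{n-d}\psi(Y_{i+d})U(u_i)K(u_i).$$

The normal equations of (1.2) are $S_n\hat\beta_n=\tau_n$. Hence

$$S_n(\hat\beta_n-\beta)=(\tau_n-E\tau_n)-(S_n-ES_n)\beta+\rho_n, \tag{2.1}$$

where $\rho_n=E\tau_n-(ES_n)\beta$. If $f$ denotes the density of $\mathbf X_0$, then (1.1) and a change of variable give

$$ES_n(x)=\int U(u)U(u)^{\mathrm T}K(u)f(x+hu)\,du, \tag{2.2}$$

$$\rho_n(x)=\int U(u)K(u)\{m(x+hu)-U(u)^{\mathrm T}\beta(x)\}f(x+hu)\,du. \tag{2.3}$$

The expression in braces is the Taylor remainder of $m$. It occurs only in this deterministic integral, so it needs no stochastic analysis.

We close the section with the notation for mixing. Write $\mathcal F_a^b$ for the $\sigma$-algebra generated by the pairs $(Y_i,X_i)$ with $a\le i\le b$, and let

$$\alpha(k)=\sup\{|P[A\cap B]-P[A]P[B]|:A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_k^\infty\}.$$

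This sequence is nonincreasing. For real $t>0$ we put $\alpha(t)=\alpha(\lceil t\rceil)$; rounding down would only strengthen the hypotheses below.

Davydov's inequality (Hall and Heyde, 1980, Corollary A.2) states the following. If $V$ is $\mathcal F_{-\infty}^{i}$-measurable, $V'$ is $\mathcal F_{i+k}^\infty$-measurable, and both have a finite moment of order $\sigma>2$, then

$$|\operatorname{cov}(V,V')|\le8\,\alpha(k)^{1-2/\sigma}\|V\|_\sigma\|V'\|_\sigma. \tag{2.4}$$

## 3. UNIFORM STRONG CONVERGENCE OF KERNEL AVERAGES

### 3.1. *Main results*

We begin with the tail bound. It is of the same type as those of Rio (1995) and Liebscher (1996), but its proof is direct and the variables need not be bounded.

**LEMMA 1.** *Let $\mathcal G_{-1}\subset\mathcal G_0\subset\dots\subset\mathcal G_q$ be $\sigma$-algebras. For $1\le j\le q$ let $\xi_j$ be $\mathcal G_j$-measurable, with mean zero and finite variance. Suppose that $|P[A\cap B]-P[A]P[B]|\le a$ whenever $A\in\mathcal G_{j-2}$ and $B$ is an event determined by $\xi_j$. Then for every $t>0$*

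$$P\Big[\Big|\sum_{j=1}^q\xi_j\Big|>\sum_{j=1}^qE\xi_j^2+3t\ \text{ and }\ \max_j|\xi_j|\le1\Big]\le4e^{-t}+\frac{11qa}{t}.$$

We shall apply it under two conditions. The first concerns the distribution of the data.

**CONDITION 1.** There are finite constants $\sigma>2$ and $C_1$ such that

(a) $E|\psi(Y_1)|^\sigma<\infty$;

(b) given $Y_d$, the vector $\mathbf X_0$ has a conditional density bounded by $C_1$;

(c) for every $l\ge d$, given $(Y_d,Y_{d+l})$, the pair $(\mathbf X_0,\mathbf X_l)$ has a conditional density bounded by $C_1$.

The second links the bandwidth to the mixing coefficient. Define

$$\varepsilon_n=\Big(\frac{\ln n}{nh_n^d}\Big)^{1/2},\qquad r_n=\frac1{\varepsilon_nn^{1/\sigma}},\qquad Q_n=\frac n{r_n\ln n}. \tag{3.1}$$

Here $\varepsilon_n$ is the rate to be proved, $r_n$ will be the approximate block length, and $h_n/Q_n$ will be the mesh of a grid.

**CONDITION 2.** We have $h_n\to0$, $r_n\to\infty$ and

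$$\sum_{n\ge2}h_n^{-d}\,Q_n^{d+1}\,\alpha(r_n)<\infty. \tag{3.2}$$

Let $H$ be a Lipschitz function on $R^d$ with compact support. Take either $W_i=\psi(Y_{i+d})$ for all $i$, or $W_i=1$ for all $i$, and put

$$Z_i(x)=W_i\,H\Big(\frac{\mathbf X_i-x}{h}\Big).$$

**LEMMA 2.** *Under Conditions 1 and 2 there is a constant $C$ such that, for all large $n$, all $x\in R^d$ and every finite set $I$ of integers,*

$$\operatorname{var}\Big\{\sum_{i\in I}Z_i(x)\Big\}\le C|I|h^d.$$

**THEOREM 1.** *Under Conditions 1 and 2, for every compact set $D\subset R^d$,*

$$\sup_{x\in D}\Big|\frac1{n'h^d}\sum_{i=0}^{n-d}\{Z_i(x)-EZ_i(x)\}\Big|=O(\varepsilon_n)\quad\text{almost surely.}$$

### 3.2. *Proofs*

**PROOF OF LEMMA 1.** Put

$$w_j=e^{\min(\xi_j,1)}\in(0,e],\qquad v_j=E(w_j\mid\mathcal G_{j-2}),\qquad \Delta=\sum_{j=1}^q|v_j-Ew_j|.$$

Let $\Pi'$ and $\Pi''$ be the products of $w_j/v_j$ over the odd and the even $j$, respectively. The factor $w_j/v_j$ is positive and $\mathcal G_j$-measurable, and its conditional mean given $\mathcal G_{j-2}$ is one. Successive conditioning therefore gives $E\Pi'=E\Pi''=1$.

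The variable $v_j-Ew_j$ has mean zero, and the event $A=\{v_j>Ew_j\}$ belongs to $\mathcal G_{j-2}$. Hence

$$E|v_j-Ew_j|=2\operatorname{cov}(1_A,w_j)=2\int_0^e\operatorname{cov}(1_A,1_{\{w_j>s\}})\,ds\le2ea,$$

so that $E\Delta\le2eqa$.

We have $e^{\min(u,1)}\le1+u+u^2$ for all real $u$: this is the familiar inequality when $u\le1$, and the right side exceeds 3 when $u>1$. Thus $Ew_j\le1+E\xi_j^2$, and

$$\ln v_j\le v_j-1\le|v_j-Ew_j|+E\xi_j^2.$$

On the event $\max_j|\xi_j|\le1$ we have $\xi_j=\ln w_j$, and so

$$\sum_j\xi_j=\ln\Pi'+\ln\Pi''+\sum_j\ln v_j\le\ln\Pi'+\ln\Pi''+\Delta+\sum_jE\xi_j^2.$$

By Markov's inequality, the first three terms on the right exceed $t$ with probabilities at most $e^{-t}$, $e^{-t}$ and $2eqa/t$. Apply the same argument to $-\xi_j$ and use $4e<11$. □

In the next two proofs $n$ is large, and $C$ denotes constants that do not depend on $n$, $x$ or the lag $l$. After multiplying $H$ by a constant, we may assume that $|H|\le1$ and that its Lipschitz constant is at most 1.

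Put $\kappa=1/2-1/\sigma>0$. Since $h\to0$ and $r_n\to\infty$, we have $n^{-1/2}\le\varepsilon_n\le1$. It follows from (3.1) that

$$h^{-d}\le n,\qquad r_n\le n^\kappa,\qquad n^{1/2+1/\sigma}/\ln n\le Q_n\le n. \tag{3.3}$$

**PROOF OF LEMMA 2.** By (3.3), $h^{-d}Q_n^{d+1}\ge Q_n^2\ge n^{1+1/\sigma}$. The terms of (3.2) are bounded, so $\alpha(n^\kappa)\le\alpha(r_n)\le Cn^{-1-1/\sigma}$. Taking $n=\lfloor l^{1/\kappa}\rfloor$ gives $\alpha(l)^\kappa\le Cl^{-1-1/\sigma}$, whence

$$\sum_{l\ge1}\alpha(l)^\kappa<\infty. \tag{3.4}$$

Let $c_l=\operatorname{cov}\{Z_0(x),Z_l(x)\}$. We have $|Z_i|\le|W_i|$, and $Z_i$ vanishes unless $\mathbf X_i$ lies in a ball about $x$ of volume $Ch^d$. Conditioning on $Y_d$, or on $(Y_d,Y_{d+l})$, and using Condition 1, we get

$$E|Z_0|\le Ch^d,\qquad EZ_0^2\le Ch^d,\qquad E|Z_0Z_l|\le Ch^{2d}E|W_0W_l|\le Ch^{2d}\quad(l\ge d).$$

Thus $|c_l|\le Ch^d$ for every $l$, and $|c_l|\le Ch^{2d}$ for $l\ge d$.

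The variable $Z_i$ is $\mathcal F_{i+1}^{i+d}$-measurable, so (2.4) also gives $|c_l|\le C\alpha(l-d+1)^{2\kappa}$ for $l\ge d$. The geometric mean of the last two bounds is

$$|c_l|\le Ch^d\alpha(l-d+1)^\kappa\qquad(l\ge d).$$

By (3.4), $\sum_{l\ge0}|c_l|\le Ch^d$. By stationarity, the variance in the lemma is at most $2|I|\sum_{l\ge0}|c_l|$. □

**PROOF OF THEOREM 1.** Let

$$F_n(x)=\frac{\varepsilon_n}4\sum_{i=0}^{n-d}\{Z_i(x)-EZ_i(x)\}.$$

Since $nh^d\varepsilon_n^2=\ln n$, we must show that $\sup_D|F_n|=O(\ln n)$ almost surely.

Let $\Omega_n$ be the event $\max_{0\le i\le n}|W_i|\le n^{1/\sigma}$. We have $\sum_{i\ge1}P[|W_i|^\sigma>i]\le E|W_0|^\sigma<\infty$. By the Borel–Cantelli lemma, almost surely $|W_i|\le i^{1/\sigma}$ for all but finitely many $i$. Hence, almost surely, $\Omega_n$ occurs for all large $n$.

For large $n$ we also have $E|W_0|\le n^{1/\sigma}$. On $\Omega_n$, therefore, each summand $\varepsilon_n(Z_i-EZ_i)/4$ of $F_n$ has absolute value at most $\varepsilon_nn^{1/\sigma}/2=1/(2r_n)$, and its Lipschitz constant in $x$ is at most $1/(2r_nh)$. In particular,

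$$|F_n(x)-F_n(x')|\le\frac{n}{2r_nQ_n}=\frac{\ln n}2\qquad\text{on }\Omega_n,\text{ if }\|x-x'\|\le h/Q_n. \tag{3.5}$$

Now fix $x$ and let $k=\lceil r_n\rceil+d$, so that $k\le2r_n$. Write $F_n(x)=\xi_1+\dots+\xi_q$, where $\xi_j$ collects the summands with $(j-1)k\le i<jk$. The last block may be shorter than the others, and

$$q=\lceil n'/k\rceil\le2n/r_n=2Q_n\ln n.$$

The $\xi_j$ have mean zero, and $|\xi_j|\le1$ on $\Omega_n$. By Lemma 2, $\sum_jE\xi_j^2\le C\varepsilon_n^2nh^d=C\ln n$. Moreover, $\xi_j$ is $\mathcal F_{(j-1)k}^{jk+d}$-measurable. Lemma 1 thus applies with $\mathcal G_j=\mathcal F_{-\infty}^{jk+d}$ and $a=\alpha(k-d)=\alpha(r_n)$. Taking $t=(d+3)\ln n$, we obtain a constant $C_2$, independent of $n$ and $x$, such that

$$P[\{|F_n(x)|>C_2\ln n\}\cap\Omega_n]\le4n^{-d-3}+6Q_n\alpha(r_n). \tag{3.6}$$

Finally, choose a set $D_n\subset D$ of at most $C(Q_n/h)^d$ points such that every point of $D$ is within $h/Q_n$ of one of them. By (3.3), $|D_n|\le Cn^{d+1}$. Summing (3.6) over $D_n$ and using (3.5), we find

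$$P\Big[\Big\{\sup_D|F_n|>(C_2+1)\ln n\Big\}\cap\Omega_n\Big]\le Cn^{-2}+Ch^{-d}Q_n^{d+1}\alpha(r_n).$$

The right side is summable by (3.2). Since almost surely $\Omega_n$ occurs for all large $n$, the Borel–Cantelli lemma completes the proof. □

## 4. UNIFORM RATES FOR THE REGRESSION FUNCTION AND ITS DERIVATIVES

### 4.1. *Main results*

Fix a compact set $D\subset R^d$. The remaining assumptions concern the kernel and the behaviour of $f$ and $m$ near $D$.

**CONDITION 3.**

(a) The kernel $K$ is nonnegative, Lipschitz, of compact support and not identically zero.

(b) On some open set containing $D$, the density $f$ is bounded below by a constant $f_0>0$, and $m$ is $p+1$ times continuously differentiable.

**THEOREM 2.** *Assume Conditions 1–3. Then, almost surely, $S_n(x)$ is positive definite for all $x\in D$ once $n$ is large enough, and*

$$\sup_{x\in D}\|\hat\beta_n(x)-\beta(x)\|=O\Big\{\Big(\frac{\ln n}{nh_n^d}\Big)^{1/2}\Big\}+O(h_n^{p+1}). \tag{4.1}$$

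*Consequently, for $0\le|\mathbf j|\le p$, almost surely*

$$\sup_{x\in D}|\widehat{D^{\mathbf j}m}(x)-D^{\mathbf j}m(x)|=O\Big\{\Big(\frac{\ln n}{nh_n^{d+2|\mathbf j|}}\Big)^{1/2}\Big\}+O(h_n^{p+1-|\mathbf j|}). \tag{4.2}$$

Formulas (4.1) and (4.2) are the conclusions (4.9) and (4.10) of Masry's theorem, which we recover in full.

**COROLLARY 1** (Masry, 1996, Theorem 6). *Under the hypotheses of that theorem, (4.1) and (4.2) hold almost surely.*

**REMARK 1.** Several of the original hypotheses are not assumed in Theorem 2. Among them are the Lipschitz condition on the derivatives of order $p+1$ (Masry's Condition 6), their boundedness and uniform continuity on all of $R^d$ (his Conditions 4(b) and 5(d)), and the separate mixing assumption in his Condition 7(d).

**REMARK 2.** Suppose that $h_n\sim(\ln n/n)^\gamma$ with $0<\gamma d<1-2/\sigma$, and that $\alpha(k)=O(k^{-c})$. Up to logarithmic factors, $r_n$ is of order $n^{(1-\gamma d)/2-1/\sigma}$ and $Q_n$ is of order $n^{(1+\gamma d)/2+1/\sigma}$. Condition 2 therefore holds if

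$$c>\frac{2d+2+\sigma(d+3)(1+\gamma d)}{\sigma(1-\gamma d)-2}.$$

The corresponding bound (4.11) of Masry (1996) has $2d+3$ and $d+7/2$ in place of $2d+2$ and $d+3$. When $\gamma=1/(d+2p+2)$ meets these requirements, the right side of (4.2) is of order $(\ln n/n)^{(p+1-|\mathbf j|)/(d+2p+2)}$, the rate of Stone (1982).

### 4.2. *Proofs*

**PROOF OF THEOREM 2.** Each function $H(u)=u^{\mathbf j}K(u)$ is Lipschitz with compact support. Theorem 1 thus applies to every entry of $S_n$ and $\tau_n$, and gives

$$\sup_D\|S_n-ES_n\|+\sup_D\|\tau_n-E\tau_n\|=O(\varepsilon_n)\quad\text{almost surely.} \tag{4.3}$$

Choose a compact neighbourhood of $D$ inside the open set of Condition 3(b). For large $n$ it contains the segment from $x$ to $x+hu$ whenever $x\in D$ and $K(u)\ne0$. By Taylor's theorem, the expression in braces in (2.3) is $O(h^{p+1})$ uniformly in such $x$ and $u$. Also, $f\le C_1$ almost everywhere by Condition 1(b), and the derivatives of $m$ up to order $p$ are bounded on $D$. Hence

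$$\sup_D\|\rho_n\|=O(h^{p+1}),\qquad\sup_D\|\beta\|=O(1). \tag{4.4}$$

The matrix $M=\int U(u)U(u)^{\mathrm T}K(u)\,du$ is positive definite, because a nonzero polynomial cannot vanish on the nonempty open set $\{K>0\}$. Let $\lambda>0$ be its smallest eigenvalue. By (2.2), the smallest eigenvalue of $ES_n(x)$ is at least $f_0\lambda$ for $x\in D$ and large $n$. Now $\varepsilon_n\to0$ because $r_n\to\infty$. So (4.3) shows that, almost surely for all large $n$, the matrix $S_n$ is positive definite throughout $D$ and

$$\sup_D\|S_n^{-1}\|\le\frac2{f_0\lambda}$$

in operator norm.

Multiplying (2.1) by $S_n^{-1}$ and using (4.3) and (4.4) gives (4.1). Multiplying the entry of $\hat\beta_n-\beta$ with index $\mathbf j$ by $\mathbf j!\,h^{-|\mathbf j|}$ gives (4.2). □

**PROOF OF COROLLARY 1.** We check that Masry's hypotheses imply Conditions 1–3. His Conditions 7(a)–(c) contain our Condition 1.

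His kernel is a nonnegative weight function, necessarily nonzero for the estimator to be defined. His Condition 3 makes it Lipschitz with compact support. By his Conditions 1(a) and 8, $f$ is continuous and $\inf_Df>0$. By his Condition 4(b), $m$ has continuous derivatives of order $p+1$. This gives our Condition 3.

It remains to verify Condition 2. Masry takes $h_n\to0$ and $T_n=\{n\ln n(\ln\ln n)^{1+\delta}\}^{1/\sigma}$ with $0<\delta<1$. Put

$$\bar r_n=\frac1{\varepsilon_nT_n},\qquad\bar Q_n=\frac n{\bar r_n\ln n}=\Big(\frac{nT_n^2}{h^d\ln n}\Big)^{1/2}.$$

His assumption (4.5) says that $\bar r_n\to\infty$. His assumption (4.7) says that the terms

$$\frac n{\bar r_n}\Big(\frac{nT_n^2}{h^{d+2}\ln n}\Big)^{d/2}\Big(\frac{nT_n^2}{h^d\ln n}\Big)^{1/4}\alpha(\bar r_n)=(\ln n)\,h^{-d}\,\bar Q_n^{\,d+3/2}\,\alpha(\bar r_n)$$

are summable. For large $n$ we have $T_n\ge n^{1/\sigma}$, so $r_n\ge\bar r_n$, $Q_n\le\bar Q_n$ and $\bar Q_n\ge1$. Hence $r_n\to\infty$, and the displayed terms eventually dominate those of (3.2). □
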